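\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{\underline{Theorem}}
\newtheorem{lemma}{\underline{Lemma}}
\newtheorem{proposition}{\underline{Proposition}}
\newtheorem{corollary}{\underline{Corollary}}
\newtheorem{remark}{\underline{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\w}{\boldsymbol{\omega}}
\newcommand{\tw}{\tilde{\boldsymbol{\omega}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\tilde{\mathcal{L}}}
\newcommand{\LC}{\mathrm{LC}}
\allowdisplaybreaks

\begin{document}
\title{Closing the Generalization Gap of Pruned Federated Learning with a Near-Optimal Number of Test Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated edge learning (FEEL), the clients that supply gradients rarely follow the distribution on which the model is tested. Du et al.\ recently bounded the average squared test gradient of pruned FEEL through a sum of per-client divergence terms. We show that their bound fails as stated, repair it, and then improve on the repaired bound. Our client selection rule reuses $m$ test samples and needs no knowledge of any divergence. For smooth non-convex losses with bounded gradients, its generalization term is proportional to the divergence between the test distribution and the \emph{best mixture} of the $N$ clients, plus a remainder of order $\sqrt{\ln N}\ln^2m/m$. The remainder is independent of the model size, the smoothness constant, and the number of rounds. If gradients only have bounded second moments, the same result holds up to further factors of $\ln m$. Finally, we prove that the remainder is minimax optimal up to logarithms, and that no selection rule can improve the leading constant of the divergence term.
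\end{abstract}

\section{Introduction}
\subsection{Background}
Federated edge learning (FEEL) trains a shared model from gradients computed on edge devices \cite{McMahan}. To save energy and time, only a few clients are selected in each round, and they work on pruned models. The selected clients determine the distribution that the model fits, which may differ from the distribution met at deployment. A small test set can steer the selection. However, such data are scarce, and consulting them throughout training can overfit them.

\subsection{Related Works}
Convergence has been analyzed for pruned training \cite{Lin,Zhou} and for general participation patterns \cite{WangJi}, with the training loss as the objective. Du et al.\ \cite{Du} consider the test loss instead. Their Theorem~1 bounds its average squared gradient by optimization terms, a pruning term, and a term proportional to $|\sum_na_n\phi_n|^2/\sum_na_n$. Here $a_n$ indicates selection, and $\phi_n$ is computed from a divergence between the training and test data of client $n$.

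A second line of work weights the sources using $m$ target samples. Mansour et al.\ \cite{Mansour} compete with the best mixture of $N$ sources in excess risk. They pay $\tilde O(\sqrt{N/m})$, use global minimization over a cover of the simplex, and give a matching lower bound for that criterion. MeritFed \cite{Merit} has a non-convex stationarity guarantee, which requires clients that follow the target distribution exactly and contains the population error of a weight-fitting subproblem. Xie et al.\ \cite{Xie} select clients with a proxy set and evaluate the method experimentally. One can also train directly on the target samples. The squared gradient is then of order $m^{-1/2}$ \cite{GL}, or $m^{-2/3}$ for smooth sample losses \cite{Spider}, with constants that grow with the smoothness and the initial loss gap. These rates are optimal in the corresponding oracle models \cite{Arjevani}.

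Sample reuse is the subject of adaptive data analysis. Private multiplicative weights \cite{HR} and the transfer theorem of \cite{Bassily} give squared error $\tilde O(m^{-2/3})$ for bounded queries over a finite domain. This is optimal for mechanisms that also stay accurate on the sample \cite{LT}. Ghazi et al.\ \cite{Ghazi} extend private multiplicative weights to vector queries without dependence on the dimension. The work closest to ours in technique is that of Gribelyuk et al.\ \cite{Grib}, who answer $k$ adaptive $[0,1]$-valued queries to accuracy $\alpha$ with $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples. Two ideas that we use appear there: privacy guarantees the existence of accurate sample weights, and a hierarchy of sample blocks can correct one another. Applying that result to each gradient coordinate would require bounded gradients and cost a power of the model size.

\subsection{Motivations and Contributions}
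Per-client divergences miss the fact that biased clients can complement each other. If every client holds one label, each is far from the test distribution, yet a mixture of them may equal it. The mixture is unknown, and $m$ samples cannot identify it when $N\gg m$. We show that FEEL can nevertheless attain nearly the guarantee that knowing it would give. Our contributions are the following.
\begin{itemize}
\item \textbf{Convergence bound:} Theorem~\ref{thm:main} replaces the per-client terms of \cite{Du} by the distance to the best mixture plus a remainder $\tilde O(1/m)$. To our knowledge, no earlier dimension-free guarantee for this problem decays faster than $m^{-2/3}$ while depending only logarithmically on $N$. The model update is still pruned FedSGD on training data.
\item \textbf{Test set reuse:} We give a dimension-free estimator for adaptively chosen gradients, with a self-contained proof. Splitting gradients by magnitude lets the selection rule work under a second moment bound alone.
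\item \textbf{Lower bounds:} Theorem~\ref{thm:lower} shows that the order $1/m$ and the divergence term are both necessary. Its construction also refutes \cite[Theorem~1]{Du} as stated, and Proposition~\ref{prop:descent} gives a valid bound for the schedules considered there.
\end{itemize}

Section~\ref{sec:model} specifies the system and the selection rule. Section~\ref{sec:analysis} states the results, Section~\ref{sec:cost} counts the resources used, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{System Model}\label{sec:model}
A server coordinates $N\ge2$ clients. The loss of a model $\w\in\mathbb R^M$ on a data point $z$ is $l(\w;z)$. Client $n$ draws independent samples from a distribution $P_n$, which may be the uniform distribution on its stored training set or the law of its data stream. The test distribution $Q$ is unknown, and the server holds $m$ independent samples from it. We write $Pf=\int f\,dP$ and
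\[
\cL_n(\w)=P_n\,l(\w;\cdot),\qquad \tL(\w)=Q\,l(\w;\cdot).
\]
For a probability vector $\pi$, let $P_\pi=\sum_n\pi_nP_n$ and $\cL_\pi=\sum_n\pi_n\cL_n$. As in \cite{Du}, test data serve only to guide the selection. Our guarantees concern the population loss $\tL$, so they account for any overfitting to these data.

\subsection{Parameter-efficient FEEL}
In round $s=0,\dots,S-1$, client $n$ is assigned a pruned version $\tw_n^{(s)}$ of the global model $\w^{(s)}$. The pruning rule may use the whole training history, but it does not read the test set. Each selected client uploads the average of $\nabla l(\tw_n^{(s)};z)$ over $Z$ new draws from $P_n$. With $G^{(s)}$ the average of the uploads, the server sets
\begin{equation}\label{eq:sgd}
\w^{(s+1)}=\w^{(s)}-\eta G^{(s)}.
\end{equation}
We consider two kinds of selection, each described by a probability vector $\pi^{(s)}$. A \emph{prescribed schedule}, as in \cite{Du}, fixes indicators $a_n^{(s)}\in\{0,1\}$ in advance, and $\pi_n^{(s)}=a_n^{(s)}/\sum_ka_k^{(s)}$. An \emph{adaptive rule} computes $\pi^{(s)}$ from the past and draws $K\ge1$ clients from it independently, with replacement. In both cases the global pruned model is $\tw^{(s)}=\sum_n\pi_n^{(s)}\tw_n^{(s)}$. Following \cite{Du}, we measure performance by
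\[
\Theta=\frac1S\sum_{s=0}^{S-1}\E\|\nabla\tL(\tw^{(s)})\|^2 .
\]

\subsection{Test-guided Client Selection}\label{sec:rule}
Our adaptive rule divides the rounds into $T$ epochs of equal length and uses one vector $\pi_t$ throughout epoch $t$. Below, $A$ is the moment bound of Assumption~\ref{as:moment}.

\subsubsection{Magnitude bands}
Fix an integer $I\ge1$ and a ratio $\varrho\ge1$ with $\varrho^I\le\sqrt m$. Put $R_0=0$ and $R_i=\varrho^iA$ for $1\le i\le I$, and define
\[
f^i(\w;z)=\nabla l(\w;z)\,\mathbf 1\{R_{i-1}<\|\nabla l(\w;z)\|\le R_i\},\qquad F=(f^1,\dots,f^I)\in\mathbb R^{MI}.
\]
At most one block of $F$ is nonzero, so $\|F\|\le\|\nabla l\|$. Let
\[
J=\lceil2\log_2m\rceil,\qquad d=\lfloor m/(IJ)\rfloor,
\]
and assume throughout that $m\ge\max\{3,IJ\}$. Each band receives $J$ folds of $d$ test points, and all folds are disjoint.

\subsubsection{Reusable estimator}
Consider one band, with upper threshold $R$. Let $\hat Q_j$ be the empirical distribution of its $j$-th fold, and set
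\begin{equation}\label{eq:par}
\tau_j^2=\frac{2^{j+9}R^2T\ln m}{d^2},\qquad \gamma_j=\frac1{d\tau_j^2},\qquad \operatorname{wt}(x)=\min\{2,\max\{0,1+x\}\}.
\end{equation}
Fold $j$ has a score function $h_{j,t}(z)$, initially $h_{j,1}=0$. Given the $t$-th query, an $\mathbb R^M$-valued function $f_t$ of $z$, the estimator computes
\begin{align}
q_{j,t}&=\hat Q_j[\operatorname{wt}(h_{j,t})f_t],\qquad u_{j,t}=q_{j,t}+\tau_j\xi_{j,t}, &&1\le j\le J,\label{eq:release}\\
h_{j,t+1}(z)&=h_{j,t}(z)-\gamma_j\langle u_{j,t}-u_{j+1,t},f_t(z)\rangle, &&1\le j<J.\label{eq:score}
\end{align}
The $\xi_{j,t}$ are independent standard Gaussian vectors, and $h_{J,t}=0$ for all $t$. The output is $u_{1,t}$. Thus each fold adjusts its weights toward the answers of a noisier fold, which has been exposed less. Only one score per test point has to be stored.

\subsubsection{Selection update}
The vector $\pi_1$ is uniform. After epoch $t$, the server runs the following \emph{probe}, using new independent draws in every step.
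\begin{enumerate}
\item Choose a uniformly random round $s_t$ of the epoch, and put $F_t=F(\tw^{(s_t)};\cdot)$.
\item Submit each block of $F_t$ to the estimator of its band, and stack the outputs into $\mathbf u_t$.
\item Obtain from the clients the average $\hat{\boldsymbol\mu}_t$ of $F_t$ over $m$ draws from $P_{\pi_t}$.
\item Each client $n$ computes the average $\hat{\mathbf g}_{n,t}$ of $F_t$ over $\lceil\varrho^{2I}\rceil$ draws from $P_n$, and returns the scalar
\begin{equation}\label{eq:x}
x_{n,t}=-\kappa\langle\hat{\boldsymbol\mu}_t-\mathbf u_t,\hat{\mathbf g}_{n,t}\rangle,\qquad \kappa=\frac{d}{32\varrho A^2T}\sqrt{\frac{\ln N}{\ln m}} .
\end{equation}
\item Set $\pi_{t+1,n}\propto\pi_{t,n}\,(1+x_{n,t}+x_{n,t}^2/2)$.
\end{enumerate}
The last step is an exponentiated gradient update \cite{KW} for a gradient matching loss \cite{GradMatch}, with Catoni's quadratic \cite{Catoni} in place of the exponential. Probing at random times comes from label-efficient prediction \cite{CLS}.

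\section{Convergence Analysis}\label{sec:analysis}
\subsection{Assumptions}
\begin{assumption}[Smoothness]\label{as:smooth}
The gradients of $\tL,\cL_1,\dots,\cL_N$ are $L$-Lipschitz and equal the corresponding expectations of $\nabla l$. The initial model is fixed, and $\Delta=\tL(\w^{(0)})-\inf\tL$ is finite.
\end{assumption}
\begin{assumption}[Bounded second moment]\label{as:moment}
For all $\w$ and all $P\in\{Q,P_1,\dots,P_N\}$, we have $P\|\nabla l(\w;\cdot)\|^2\le A^2$.
\end{assumption}
\begin{assumption}[Bounded pruning error]\label{as:prune}
In every round, $\E\sum_n\pi_n^{(s)}\|\w^{(s)}-\tw_n^{(s)}\|^2\le\lambda^{(s)}B^2$. We write $\bar\lambda=\frac1S\sum_s\lambda^{(s)}$.
\end{assumption}

Assumption~\ref{as:moment} is the per-sample form of the moment bound in \cite{Du}, imposed on $Q$ as well. For a prescribed schedule with pruning ratios $\lambda_n^{(s)}$, Assumption~\ref{as:prune} follows from \cite[Assumptions 3 and 4]{Du} with $\lambda^{(s)}=\sum_n\pi_n^{(s)}\lambda_n^{(s)}$. For an adaptive rule it holds with $\lambda^{(s)}=\max_n\lambda_n^{(s)}$ if, for example, weights are pruned by magnitude and $\E\|\w^{(s)}\|^2\le B^2$. Unlike \cite{Du}, we do not assume that the aggregate is unbiased for a global loss.

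Let $\sigma^2$ be the expected conditional variance of $G^{(s)}$ given the past, averaged over the rounds. By independence, $\sigma^2\le A^2/K$ for an adaptive rule, and $\sigma^2\le\frac1S\sum_sA^2/(Z\sum_na_n^{(s)})$ for a prescribed schedule.

\subsection{Convergence Analysis Based on the Best Client Mixture}
For distributions with densities $p$ and $q$, the Le Cam divergence is $\LC(P,Q)=\frac12\int\frac{(p-q)^2}{p+q}\in[0,1]$. We define
\[
D_\star=\inf_\pi\LC(P_\pi,Q),\qquad \phi_\star=\sqrt I\,\inf_\pi\sup_{\w}\|(P_\pi-Q)F(\w;\cdot)\| .
\]
Both vanish when $Q$ is a mixture of the client distributions. They are related by a standard inequality.

\begin{lemma}\label{lem:lc}
If $P\|f\|^2\le A^2$ and $Q\|f\|^2\le A^2$, then $\|Pf-Qf\|^2\le4A^2\LC(P,Q)$. In particular, $\phi_\star^2\le4IA^2D_\star$. Moreover, $\LC$ is at most the Kullback--Leibler (KL) divergence in either direction.

\textit{Proof:} See Appendix~\ref{app:lc}.
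\end{lemma}

The next proposition reduces convergence to the gradient mismatch along the trajectory,
\[
\Phi^2=\frac1S\sum_s\E\|\nabla\cL_{\pi^{(s)}}(\tw^{(s)})-\nabla\tL(\tw^{(s)})\|^2 .
\]

\begin{proposition}\label{prop:descent}
Under Assumptions~\ref{as:smooth}--\ref{as:prune}, with $0<\eta L<1$, every prescribed schedule and every adaptive rule satisfies
\[
\Theta\le\frac{2\Delta}{\eta S}+\eta L\sigma^2+\bigg(LB\sqrt{\frac{\bar\lambda}{1-\eta L}}+\Phi\bigg)^2,\qquad \Phi^2\le\frac{4A^2}S\sum_s\E\,\LC(P_{\pi^{(s)}},Q).
\]

\textit{Proof:} See Appendix~\ref{app:descent}.
\end{proposition}

The main task is to make $\Phi$ small without knowing $Q$, although every probed model depends on the test set. The following result handles this dependence.

\begin{proposition}\label{prop:reuse}
Run \eqref{eq:par}--\eqref{eq:score} with $A\le R\le A\sqrt m$ and $T\ge m$. Let $W$ be a random element independent of the estimator's folds and Gaussian vectors. Suppose that each $f_t$ is determined by $W$ and $(u_{j,t'})_{j\le J,\,t'<t}$, and always satisfies $\sup_z\|f_t(z)\|\le R$ and $Q\|f_t\|^2\le A^2$. Then
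\[
\frac1T\sum_{t=1}^T\E\|q_{1,t}-Qf_t\|^2\le\frac{161JA^2}{d}.
\]

\textit{Proof:} See Appendix~\ref{app:reuse}.
\end{proposition}

\begin{remark}
The output $u_{1,t}$ differs from $q_{1,t}$ by noise whose norm grows with $M$. This noise is never added to the model. It enters only through the inner products in \eqref{eq:score} and \eqref{eq:x}, whose variances do not depend on $M$. The bands serve a similar purpose for heavy tails. A band of large gradients needs more noise, but its mean under each client is proportionally smaller.
\end{remark}

Let $b$ be the supremum of $\|P[\nabla l\,\mathbf 1\{\|\nabla l\|>R_I\}]\|$ over $\w$ and $P\in\{Q,P_1,\dots,P_N\}$. Assumption~\ref{as:moment} gives $b\le A\varrho^{-I}$. From now on, $C$ denotes an absolute constant.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:prune} hold and let $0<\epsilon\le1$. Run the rule of Section~\ref{sec:rule} with $0<\eta L\le\epsilon/4$, with $T\ge2m\sqrt{\ln N}/\epsilon$, and with $S$ any multiple of $T$. Then
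\begin{align*}
\Theta\le{}&\frac{2\Delta}{\eta S}+\eta L\sigma^2+(1+\epsilon)\Big(LB\sqrt{\bar\lambda}+\phi_\star\Big)^2\\
&+\frac C\epsilon\bigg(b^2+\frac{A^2}m\Big(I^3\ln^2m+\varrho I^2\ln^{3/2}m\,\sqrt{\ln N}\Big)\bigg).
\end{align*}

\textit{Proof:} See Appendix~\ref{app:main}.
\end{theorem}

Substituting Lemma~\ref{lem:lc} and the bound on $b$ gives three explicit forms. In each of them, $m\ge32$ ensures $m\ge IJ$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main} with $m\ge32$,
\[
\Theta\le\frac{2\Delta}{\eta S}+\frac{\eta LA^2}K+(1+\epsilon)\Big(LB\sqrt{\bar\lambda}+2A\sqrt{ID_\star}\Big)^2+\frac{CA^2\sqrt{\ln N}}{\epsilon}\,r_m
\]
holds in each of the following cases.
\begin{itemize}
\item[(a)] $\varrho=2$, $I=\lfloor\log_4m\rfloor$, and $r_m=m^{-1}\ln^5m$.
\item[(b)] $\varrho=m^{1/3}$, $I=1$, and $r_m=m^{-2/3}\ln^2m$.
\item[(c)] $\varrho=I=1$ and $r_m=m^{-1}\ln^2m$, provided that $\|\nabla l\|\le A$ everywhere, so that $b=0$.
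\end{itemize}
In case (c), $2A\sqrt{D_\star}$ may be replaced by $\phi_\star=\inf_\pi\sup_{\w}\|\nabla\cL_\pi(\w)-\nabla\tL(\w)\|$.
\end{corollary}

\begin{remark}
For fixed $\epsilon$ and tuned $\eta$, the first two terms are $O(L\Delta/S+A\sqrt{L\Delta/(KS)})$, the usual SGD rate. Suppose that $Q$ is an unknown mixture of the clients and that there is no pruning. Then $\tilde O(A^2/\delta^2)$ test samples and enough rounds give $\Theta\le\delta^2$, for $0<\delta\le A$. Up to logarithms, this is the number of samples needed to estimate the gradient at a single fixed model.
\end{remark}

\begin{remark}
Uniform convergence cannot give this result. Let $P_n$ be the point mass at $n$, let $Q$ be uniform on $N\ge2m$ points, and take $l(\w;n)=(2+\sin\omega_0)\cos^2\omega_n$ on $\mathbb R^{N+1}$. Here $D_\star=0$, and $A$ and $L$ are absolute constants. Set $\omega_n=\pi/2$ for the points in the test set and all other coordinates to zero. This model minimizes the empirical test loss, yet $\partial\tL/\partial\omega_0\ge1/2$.
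\end{remark}

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
Fix $A,L>0$ and $N\ge2$. The following hold for instances with $M=1$ and $|\nabla l|\le A$ that satisfy Assumption~\ref{as:smooth}.
\begin{itemize}
\item[(i)] Consider any algorithm that knows $l,P_1,\dots,P_N$, receives $m$ test samples, and outputs $\hat{\w}$. There is an instance with $D_\star=0$ on which $\E|\nabla\tL(\hat{\w})|^2\ge A^2/(18m)$.
\item[(ii)] For every $D\in(0,1/3]$, there is an instance with $D_\star=D$ on which the unpruned iteration \eqref{eq:sgd} has
\[
\Theta\ge\frac{4A^2D}{(1+3\sqrt D)^2}
\]
for every prescribed schedule or adaptive rule and all $\eta$, $S$, and $Z$.
\end{itemize}

\textit{Proof:} See Appendix~\ref{app:lower}.
\end{theorem}

Part (i) shows that the remainders in cases (a) and (c) are optimal up to logarithms. Part (ii) shows that the coefficient $4A^2$ of $D_\star$ in cases (b) and (c) is sharp for client selection as $D_\star\to0$.

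\begin{remark}
The instance in part (ii) contradicts \cite[Theorem~1]{Du}. Give every client the training set $\{+1,-1\}$ and the test set $\{+1,+1,+1,-1\}$. This is the case $v=1/2$ of Appendix~\ref{app:lower}, so $\Theta\ge A^2/9$. The assumptions of \cite{Du} hold, with a finite $B$ that is multiplied by a zero pruning ratio. Their $\phi_n$, computed from the KL divergence $\frac12\ln\frac43$, is finite and independent of $\eta$ and $S$. With $\eta=S^{-1/2}$, their bound therefore tends to zero. One faulty step is \cite[Lemma~1]{Du}, which would force the test gradient to vanish wherever the training gradient does.
\end{remark}

\section{Resource Cost of the Selection Rule}\label{sec:cost}
A training round costs the same as in pruned FedSGD with $K$ uploads. A probe uses at most $m$ test gradients and $m+N\lceil\varrho^{2I}\rceil$ training gradients. It also needs one upload in $\mathbb R^{MI}$ from each client drawn in step~3, broadcasts of the probed model and of $\hat{\boldsymbol\mu}_t-\mathbf u_t$, and one scalar from every client. All clients must therefore be reachable during probes.

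The number of probes can be kept at $O(m\sqrt{\ln N}/\epsilon)$ however long training runs. For fixed $\epsilon$, the total overhead is $\tilde O(m^2+Nm)$ sample gradients in case (c) and $\tilde O(Nm^2)$ in case (a).

\section{Conclusions}\label{sec:conc}
We showed that client selection can bring the generalization term of pruned FEEL down to that of the best client mixture, using a number of test samples that is optimal up to logarithms. The logarithmic factors, including the factor $I$ multiplying $D_\star$ in case (a), may be improvable, and we do not claim optimality of the pruning term or of the probing cost. When the $P_n$ are empirical distributions, their sampling error is part of $\phi_\star$. If $Q$ is also continuous, then $D_\star=1$ and only the form of the bound with $\phi_\star$ is informative.

\appendices
\section{Proof of Lemma~\ref{lem:lc}}\label{app:lc}
By the Cauchy--Schwarz inequality,
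\[
\|Pf-Qf\|^2\le\Big(\int|p-q|\,\|f\|\Big)^2\le\int\frac{(p-q)^2}{p+q}\int(p+q)\|f\|^2\le4A^2\LC(P,Q).
\]
Taking $P=P_\pi$ and $f=F(\w;\cdot)$ bounds $\phi_\star$. Since $(\sqrt p+\sqrt q)^2\le2(p+q)$, we also have
\[
\LC(P,Q)\le\int(\sqrt p-\sqrt q)^2=2-2\int\sqrt{pq}\le-2\ln\int\sqrt{pq}.
\]
By Jensen's inequality, the last quantity is at most either KL divergence.

\section{Proof of Proposition~\ref{prop:descent}}\label{app:descent}
We omit the round index and write $\overline\E$ for the expectation averaged over the rounds. The conditional mean of $G$ is $\bar G=\sum_n\pi_n\nabla\cL_n(\tw_n)$. Put $y=\nabla\tL(\tw)$ and $e=\nabla\tL(\w)-y$. Applying smoothness of $\tL$ to \eqref{eq:sgd} and telescoping gives
\[
\overline\E\big[2\langle y+e,\bar G\rangle-\eta L\|\bar G\|^2\big]\le\frac{2\Delta}{\eta S}+\eta L\sigma^2 .
\]
We have $2\langle y,\bar G\rangle=\|y\|^2+\|\bar G\|^2-\|\bar G-y\|^2$ and $2\langle e,\bar G\rangle\ge-(1-\eta L)\|\bar G\|^2-\|e\|^2/(1-\eta L)$. Hence
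\begin{equation}\label{eq:desc}
\Theta\le\frac{2\Delta}{\eta S}+\eta L\sigma^2+\frac{\overline\E\|e\|^2}{1-\eta L}+\overline\E\|\bar G-y\|^2 .
\end{equation}
Let $p_1^2=L^2\overline\E\|\w-\tw\|^2$ and $p_2^2=L^2\overline\E\sum_n\pi_n\|\tw_n-\tw\|^2$. Because $\tw$ is the $\pi$-mean of the $\tw_n$,
\[
p_1^2+p_2^2=L^2\,\overline\E\sum_n\pi_n\|\w-\tw_n\|^2\le L^2B^2\bar\lambda .
\]
Smoothness gives $\overline\E\|e\|^2\le p_1^2$ and $\overline\E\|\bar G-\nabla\cL_\pi(\tw)\|^2\le p_2^2$. By Minkowski's inequality, the last two terms of \eqref{eq:desc} sum to at most
\[
\frac{p_1^2}{1-\eta L}+(p_2+\Phi)^2\le\bigg(\sqrt{\frac{p_1^2+p_2^2}{1-\eta L}}+\Phi\bigg)^2 .
\]
This proves the first claim. The bound on $\Phi$ is Lemma~\ref{lem:lc} with $f=\nabla l(\tw;\cdot)$.

\section{Proof of Proposition~\ref{prop:reuse}}\label{app:reuse}
Let $e_{j,t}=q_{j,t}-Qf_t$ and $\mathcal E_j=\frac1T\sum_t\E\|e_{j,t}\|^2$. We bound $\mathcal E_J$ and then each difference $\mathcal E_j-\mathcal E_{j+1}$. Let $U=(u_{j,t})_{j,t}$ be the transcript. The functions $f_t$ and $h_{j,t}$ are determined by $W$ and the part of $U$ before time $t$.

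\textit{Step 1: Change of measure.} This step is the usual composition argument for Gaussian noise \cite{BS}. We consider two replacements in a fold $j$: one point is replaced by an independent copy, or $j=J$ and the whole fold is replaced by an independent copy. Let $\PP$ be the joint law of $W$, the original data, the copy, and $U$ in the actual run. Let $\PP'$ be their law when the run uses the copy. Then $(W,U)$ has the same law under both measures, and under $\PP'$ it is independent of the original points that were replaced.

Given $W$ and all data, the density of $U$ is a product of Gaussian densities, one for each release in \eqref{eq:release}. For a fixed transcript, the replacement changes only the means in fold $j$. Call the change at time $t$ $\delta_t$. It is determined by $W$, the data, and the earlier releases. We have $\|\delta_t\|\le4R/d$ for the first replacement and $\|\delta_t\|\le2R$ for the second. By \eqref{eq:par} and $2^J\ge m^2\ge d^2$, in both cases
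\[
\sum_t\|\delta_t\|^2/\tau_j^2\le\rho:=\frac1{64\ln m}.
\]
Let $\Lambda=d\PP'/d\PP$. Under $\PP'$, with $\xi_{j,t}$ the noise of that run,
\begin{equation}\label{eq:lr}
\ln\Lambda=\sum_t\frac{\|\delta_t\|^2}{2\tau_j^2}+Y,\qquad Y=\sum_t\frac{\langle\delta_t,\xi_{j,t}\rangle}{\tau_j}.
\end{equation}
Successive conditioning gives $\E'Y=0$ and $\E'e^{\theta Y}\le e^{\theta^2\rho/2}$ for all real $\theta$. Since $\ln2-\rho/2>1/2$, Chernoff's bound yields
\begin{equation}\label{eq:tail}
\PP'(\Lambda>2)\le\PP'(Y>1/2)\le e^{-1/(8\rho)}=m^{-8}.
\end{equation}
Exchanging the two runs gives $\PP(\Lambda<1/2)\le m^{-8}$. Therefore every random variable $X$ with $0\le X\le X_0$ satisfies
\begin{equation}\label{eq:transfer}
\E X\le2\E'X+X_0m^{-8}.
\end{equation}

Apply \eqref{eq:transfer} to the second replacement with $X=\|\hat Q_Jf_t-Qf_t\|^2\le4R^2$, evaluated on the original fold. Independence gives $\E'X\le A^2/d$. As $R^2\le A^2m$, we obtain
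\begin{equation}\label{eq:base}
\mathcal E_J\le6A^2/d .
\end{equation}
Applying \eqref{eq:transfer} to the replacement of any single point $z$ gives
\begin{equation}\label{eq:in}
\E\|f_t(z)\|^2\le2A^2+R^2m^{-8}\le3A^2 .
\end{equation}

\textit{Step 2: Potential.} Fix $j<J$ and define
\[
\psi(x)=\max_{0\le\theta\le2}\Big\{\theta x-\frac{(\theta-1)^2}2\Big\},\qquad \Psi(h)=\hat Q_j\psi(h)-Qh .
\]
Then $\psi(0)=0$, and $\psi'=\operatorname{wt}$ is $1$-Lipschitz. With $v_t=u_{j,t}-u_{j+1,t}$, the update \eqref{eq:score} gives
\[
\Psi(h_{j,t+1})-\Psi(h_{j,t})\le-\gamma_j\langle v_t,e_{j,t}\rangle+\frac{\gamma_j^2}2\hat Q_j\langle v_t,f_t\rangle^2 .
\]
Given $W$, the data, and the past, $v_t$ is Gaussian with mean $e_{j,t}-e_{j+1,t}$ and covariance $3\tau_j^2$ times the identity. Also $\gamma_jR^2\le1$, because $T\ge d$. The conditional expectation of the right side is thus at most
\begin{align*}
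&-\gamma_j\langle e_{j,t}-e_{j+1,t},e_{j,t}\rangle+\frac{\gamma_j}2\|e_{j,t}-e_{j+1,t}\|^2+\frac32\gamma_j^2\tau_j^2\hat Q_j\|f_t\|^2\\
&\qquad=\frac{\gamma_j}2\big(\|e_{j+1,t}\|^2-\|e_{j,t}\|^2\big)+\frac32\gamma_j^2\tau_j^2\hat Q_j\|f_t\|^2 .
\end{align*}
This is the energy identity of the least-mean-squares filter \cite{HSK}. Its two errors have equal coefficients, so errors will add across folds instead of multiplying. Put $h=h_{j,T+1}$. Summing over $t$, and using \eqref{eq:in} and $\gamma_j\tau_j^2=1/d$, gives
\begin{equation}\label{eq:level}
\mathcal E_j-\mathcal E_{j+1}\le\frac{9A^2}d-\frac2{\gamma_jT}\E\Psi(h).
\end{equation}

\textit{Step 3: Lower bound on the potential.} Replace one point $z$ of fold $j$ by a copy $z'$, as in Step~1. The points of the fold are exchangeable, so $\E\hat Q_j\psi(h)=\E\psi(h(z))$. Moreover,
\[
\E[Qh]=\E'[Qh]=\E'h(z)=\E[\Lambda h(z)].
\]
Choosing $\theta=\min\{\Lambda,2\}$ in the definition of $\psi$ gives
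\begin{equation}\label{eq:dual}
-\E\Psi(h)=\E[\Lambda h(z)-\psi(h(z))]\le\frac12\E(\min\{\Lambda,2\}-1)^2+\E'\big[\mathbf 1\{\Lambda>2\}\,|h(z)|\big].
\end{equation}

The function $x\ln x-x+1$ vanishes with its derivative at $1$, has second derivative at least $1/2$ on $(0,2]$, and increases beyond $2$. It is therefore at least $(\min\{x,2\}-1)^2/4$. By \eqref{eq:lr}, the first term of \eqref{eq:dual} is at most
\[
2\E[\Lambda\ln\Lambda]=2\E'\ln\Lambda=\sum_t\E'\|\delta_t\|^2/\tau_j^2 .
\]
Under $\PP'$, the point $z'$ is in use and $z$ is independent of $f_t$. Since the weights are at most $2$, \eqref{eq:in} gives
\[
\E'\|\delta_t\|^2\le\frac8{d^2}\big(\E'\|f_t(z')\|^2+\E'\|f_t(z)\|^2\big)\le\frac{32A^2}{d^2}.
\]
After multiplication by $2/(\gamma_jT)$, the first term of \eqref{eq:dual} contributes at most $64A^2/d$.

For the second term, write $h(z)=-\gamma_j\sum_t\langle v_t,f_t(z)\rangle$. Under $\PP'$, the conditional mean of $v_t$ has norm at most $4R$. The noise part of the sum is a martingale with variance at most $3\tau_j^2R^2T$. From $j<J$ and $2^J<2m^2$ we get $3\tau_j^2/T\le1536\,m^2R^2\ln m$. Hence
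\[
\big(\E'h(z)^2\big)^{1/2}\le\gamma_jTR^2\big(4+40m\sqrt{\ln m}\big)\le44\gamma_jTA^2m^3 .
\]
By Cauchy--Schwarz and \eqref{eq:tail}, the second term of \eqref{eq:dual}, multiplied by $2/(\gamma_jT)$, is at most $88A^2/m\le88A^2/d$.

Substituting both estimates into \eqref{eq:level} gives $\mathcal E_j-\mathcal E_{j+1}\le161A^2/d$. Summing over $j<J$ and adding \eqref{eq:base} completes the proof.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
For sequences of random vectors, let $\langle X,Y\rangle_*=\frac1T\sum_t\E\langle X_t,Y_t\rangle$, with norm $\|\cdot\|_*$. Fix any probability vector $\pi^\circ$ and put
\[
\mathbf y_t=QF_t,\qquad \boldsymbol\mu_t=P_{\pi_t}F_t,\qquad \boldsymbol\mu_t^\circ=P_{\pi^\circ}F_t .
\]
Let $\mathbf q_t$ stack the vectors $q_{1,t}$ of the $I$ bands. The hypothesis on $T$ implies $T\ge m$.

\textit{Step 1: Accuracy of the estimators.} Fix a band. Let $W$ consist of the folds and Gaussian vectors of the other bands, together with the random seeds for selection, pruning, training samples, and probe times. By induction over the epochs, the probed model of epoch $t$ is determined by $W$ and this band's earlier releases. Proposition~\ref{prop:reuse} therefore applies to every band, and
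\begin{equation}\label{eq:acc}
\|\mathbf q-\mathbf y\|_*^2\le161IJA^2/d .
\end{equation}

\textit{Step 2: Moments of the scores.} Let $\E_t$ condition on the test set and on everything up to the choice of $s_t$. Let $f_t^i$ and $\hat g_{n,t}^i$ be the $i$-th blocks of $F_t$ and $\hat{\mathbf g}_{n,t}$. Put $V_i=P_n\|f_t^i\|^2$, so that $\sum_iV_i\le A^2$.

For $i=1$, we have $\|P_nf_t^1\|^2\le V_1$. For $i\ge2$, nonzero values of $f_t^i$ have norm above $R_{i-1}$, so $\|P_nf_t^i\|\le V_i/R_{i-1}$. In both cases $R_i^2\|P_nf_t^i\|^2\le\varrho^2A^2V_i$. Since $\E_t\|\hat g_{n,t}^i\|^2\le\|P_nf_t^i\|^2+\varrho^{-2I}V_i$ and $R_i^2\varrho^{-2I}\le A^2$,
\begin{equation}\label{eq:bands}
\sum_iR_i^2\,\E_t\|\hat g_{n,t}^i\|^2\le2\varrho^2A^4 .
\end{equation}
Jensen's inequality also gives $\E_t\|\hat{\mathbf g}_{n,t}\|^2\le A^2$.

The vectors $\hat{\boldsymbol\mu}_t$, $\mathbf u_t-\mathbf q_t$, and $\hat{\mathbf g}_{n,t}$ are conditionally independent. The first has mean $\boldsymbol\mu_t$ and total variance at most $A^2/m$. The second has independent centered Gaussian coordinates, with variance $1024R_i^2T\ln m/d^2$ in block $i$. With \eqref{eq:bands}, this gives
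\begin{align}
\E_tx_{n,t}&=-\kappa\langle\boldsymbol\mu_t-\mathbf q_t,P_nF_t\rangle,\label{eq:m1}\\
\E_tx_{n,t}^2&\le\kappa^2\Big(A^2\|\boldsymbol\mu_t-\mathbf q_t\|^2+\frac{A^4}m+\frac{2048\varrho^2A^4T\ln m}{d^2}\Big)\nonumber\\
&\le\kappa^2\Big(A^2\|\boldsymbol\mu_t-\mathbf q_t\|^2+\frac{2049\varrho^2A^4T\ln m}{d^2}\Big),\label{eq:m2}
\end{align}
where the last step uses $T\ge m\ge d$.

\textit{Step 3: Regret.} For real $x$, we have $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4\ge1$, and both factors are positive. Hence $-\ln(1+x+x^2/2)\le-x+x^2/2$. Using also $\ln(1+u)\le u$ for the normalizing constant, we find
\[
\mathrm{KL}(\pi^\circ\|\pi_{t+1})-\mathrm{KL}(\pi^\circ\|\pi_t)\le\sum_n(\pi_{t,n}-\pi_n^\circ)x_{n,t}+\frac12\sum_n(\pi_{t,n}+\pi_n^\circ)x_{n,t}^2 .
\]
The left side sums over $t$ to at least $-\ln N$. Take expectations, insert \eqref{eq:m1} and \eqref{eq:m2}, and divide by $\kappa T$. With $c=\kappa A^2\le\epsilon/64$, the result is
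\[
\langle\boldsymbol\mu-\mathbf q,\boldsymbol\mu-\boldsymbol\mu^\circ\rangle_*\le c\|\boldsymbol\mu-\mathbf q\|_*^2+\nu,
\]
where the value of $\kappa$ in \eqref{eq:x} gives
\begin{equation}\label{eq:nu}
\nu=\frac{\ln N}{\kappa T}+\frac{2049\kappa\varrho^2A^4T\ln m}{d^2}\le\frac{97\varrho A^2\sqrt{\ln m\,\ln N}}d .
\end{equation}
Write $\boldsymbol\mu-\boldsymbol\mu^\circ=(\boldsymbol\mu-\mathbf q)+(\mathbf q-\boldsymbol\mu^\circ)$ and $X=\|\boldsymbol\mu-\mathbf q\|_*$. By Cauchy--Schwarz, $(1-c)X^2\le X\|\mathbf q-\boldsymbol\mu^\circ\|_*+\nu$. It follows that $X\le\|\mathbf q-\boldsymbol\mu^\circ\|_*/(1-c)+2\sqrt\nu$. Two applications of the triangle inequality then give
\begin{equation}\label{eq:oracle}
\|\boldsymbol\mu-\mathbf y\|_*\le\frac{\|\boldsymbol\mu^\circ-\mathbf y\|_*}{1-c}+3\|\mathbf q-\mathbf y\|_*+2\sqrt\nu .
\end{equation}

\textit{Step 4: From probes to rounds.} The round $s_t$ is uniform in its epoch and independent of the epoch's trajectory, and $\pi_t$ is constant during the epoch. Therefore
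\[
\Phi^2=\frac1T\sum_t\E\|(P_{\pi_t}-Q)\nabla l(\tw^{(s_t)};\cdot)\|^2 .
\]
The gradient is the sum of its $I$ bands and its part above $R_I$, so $\Phi\le\sqrt I\|\boldsymbol\mu-\mathbf y\|_*+2b$. We insert \eqref{eq:oracle}, bound $\|\boldsymbol\mu^\circ-\mathbf y\|_*$ by $\sup_{\w}\|(P_{\pi^\circ}-Q)F(\w;\cdot)\|$, and take the infimum over $\pi^\circ$. This yields
\[
\Phi\le\frac{\phi_\star}{1-c}+\chi,\qquad \chi=\sqrt I\big(3\|\mathbf q-\mathbf y\|_*+2\sqrt\nu\big)+2b .
\]
Since $d\ge m/(2IJ)$ and $J\le4\ln m$, the bounds \eqref{eq:acc} and \eqref{eq:nu} imply
\[
\chi^2\le C\bigg(b^2+\frac{A^2}m\Big(I^3\ln^2m+\varrho I^2\ln^{3/2}m\,\sqrt{\ln N}\Big)\bigg).
\]
Both $1-\eta L$ and $(1-c)^2$ are at least $1-\epsilon/4$. By Young's inequality, the squared term in Proposition~\ref{prop:descent} is thus at most
\[
\frac{1+\epsilon/4}{1-\epsilon/4}\Big(LB\sqrt{\bar\lambda}+\phi_\star\Big)^2+\Big(1+\frac4\epsilon\Big)\chi^2 .
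\]
The first coefficient is at most $1+\epsilon$ and the second is at most $5/\epsilon$, which proves the theorem.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $z\in\{-1,+1\}$, and let $Q_u$ be the distribution with mean $u$. For $0<v\le1$, put $A_0=A/(1+v)$ and
\[
l(\omega;z)=H(\omega)+A_0z\omega,\qquad H'(\omega)=\max\{-A_0v,\min\{L\omega,A_0v\}\},\qquad \omega^{(0)}=0 .
\]
This loss is $L$-smooth and satisfies $|l'|\le A$. Under $Q_{\pm v}$, the test loss has derivative $H'\pm A_0v$ and is bounded below, with $\Delta=A_0^2v^2/(2L)$.

\textit{Part (i).} Let $P_1=Q_1$, let all other clients have distribution $Q_{-1}$, and take $v=1/(2\sqrt m)$. Both $Q_v$ and $Q_{-v}$ are client mixtures. Their Hellinger affinity is $\sqrt{1-v^2}$, so the total variation distance between their $m$-fold products is at most $\sqrt{1-(1-v^2)^m}\le v\sqrt m=1/2$. The two laws of the output therefore share mass at least $1/2$. For every $\omega$,
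\[
(H'(\omega)+A_0v)^2+(H'(\omega)-A_0v)^2\ge2A_0^2v^2 .
\]
Integrating over the shared mass shows that the two risks sum to at least $A_0^2v^2$. Since $A_0\ge2A/3$, one of them is at least $A^2/(18m)$.

\textit{Part (ii).} Let every $P_n$ equal $Q_0$, and let $Q=Q_v$. Then $D_\star=\LC(Q_0,Q_v)=v^2/(4-v^2)$, which equals $D$ for $v=2\sqrt{D/(1+D)}\le1$. The clients are identical, so the law of an update does not depend on which of them are selected. The function $H'$ is odd and the sampling noise is symmetric. By induction, $\omega^{(s)}$ is symmetric about zero. Hence $\E\tL'(\omega^{(s)})=A_0v$, and Jensen's inequality gives
\[
\Theta\ge\frac{A^2v^2}{(1+v)^2}=\frac{4A^2D}{(\sqrt{1+D}+2\sqrt D)^2}\ge\frac{4A^2D}{(1+3\sqrt D)^2}.
\]

\begin{thebibliography}{99}
\bibitem{McMahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
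\bibitem{Lin} T. Lin, S. U. Stich, L. Barba, D. Dmitriev, and M. Jaggi, ``Dynamic model pruning with feedback,'' in \emph{Proc. ICLR}, 2020.
\bibitem{Zhou} H. Zhou, T. Lan, G. Venkataramani, and W. Ding, ``Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{WangJi} S. Wang and M. Ji, ``A unified analysis of federated learning with arbitrary client participation,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{Du} X. Du, Z. Lyu, X. Cao, C. Wen, S. Cui, and J. Xu, ``Closing the generalization gap in parameter-efficient federated edge learning,'' arXiv:2511.23282, 2025.
\bibitem{Mansour} Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, and K. Wu, ``A theory of multiple-source adaptation with limited target labeled data,'' arXiv:2007.09762, 2020.
\bibitem{Merit} N. Tupitsa, S. Horv\'ath, M. Tak\'a\v{c}, and E. Gorbunov, ``Federated learning can find friends that are advantageous,'' arXiv:2402.05050, 2024.
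\bibitem{Xie} Y. Xie, L. Su, and N. Mi, ``Beyond non-IID: Learner--client distribution mismatch in federated learning,'' arXiv:2608.27715, 2026.
\bibitem{GL} S. Ghadimi and G. Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, 2013.
\bibitem{Spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{Arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, 2023.
\bibitem{HR} M. Hardt and G. N. Rothblum, ``A multiplicative weights mechanism for privacy-preserving data analysis,'' in \emph{Proc. FOCS}, 2010.
\bibitem{Bassily} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, ``Algorithmic stability for adaptive data analysis,'' in \emph{Proc. STOC}, 2016.
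\bibitem{LT} X. Lyu and K. Talwar, ``Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis,'' arXiv:2412.14396, 2024.
\bibitem{Ghazi} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang, ``On convex optimization with semi-sensitive features,'' arXiv:2406.19040, 2024.
\bibitem{Grib} E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, and S. Zhou, ``Adaptive data analysis and adversarial robustness on insertion-deletion streams,'' arXiv:2611.08699, 2026.
\bibitem{KW} J. Kivinen and M. K. Warmuth, ``Exponentiated gradient versus gradient descent for linear predictors,'' \emph{Inf. Comput.}, 1997.
\bibitem{GradMatch} K. Killamsetty, D. Sivasubramanian, G. Ramakrishnan, A. De, and R. Iyer, ``GRAD-MATCH: Gradient matching based data subset selection for efficient deep model training,'' in \emph{Proc. ICML}, 2021.
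\bibitem{Catoni} O. Catoni, ``Challenging the empirical mean and empirical variance: A deviation study,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2012.
\bibitem{CLS} N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, ``Minimizing regret with label efficient prediction,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{BS} M. Bun and T. Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{Proc. TCC}, 2016.
\bibitem{HSK} B. Hassibi, A. H. Sayed, and T. Kailath, ``$H^\infty$ optimality of the LMS algorithm,'' \emph{IEEE Trans. Signal Process.}, 1996.
\end{thebibliography}
\end{document}
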